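# A Simple Proof of the Competitive Ratio of Dual-Learning-Augmented Edge-Weighted Online Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang's algorithm DULAM solves Edge-weighted Online Bipartite Matching with free disposal by projecting machine-learned dual increments onto a safe set. It is $1/\eta$-competitive for arbitrary predictions whenever $1/\eta\le 1-(1+1/c_u)^{-c_u}$ for every capacity $c_u$. We give a short, self-contained proof of this theorem, after correcting two misprints in the definition of the safe set. The substantial step is to show that the set is never empty. We obtain this by averaging one observation over $k$: the $k$ largest weights after an arrival sum to at least the new weight plus the $k-1$ largest old weights.

## 1 OVERVIEW

An instance $\mathcal G$ of Edge-weighted Online Bipartite Matching (EOBM) has a finite set $\mathcal U$ of offline vertices with integer capacities $c_u\ge1$. Online vertices $t=1,\dots,T$ arrive in turn. Each reveals its weights $w_{u,t}\ge0$ and is assigned at once to at most one offline vertex. We work under **free disposal** [1], so $u$ keeps only the $c_u$ heaviest vertices assigned to it. The reward $P$ is the total weight kept. Fig. 1 shows the linear programs of the problem.

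$$
\begin{aligned}
\max\ &P=\sum_{u,t}w_{u,t}x_{u,t} &\qquad\qquad \min\ &D=\sum_u c_u\alpha_u+\sum_t\beta_t\\
\text{s.t. }&\sum_t x_{u,t}\le c_u,\quad \sum_u x_{u,t}\le1, &\text{s.t. }&\alpha_u+\beta_t\ge w_{u,t},\\
&x_{u,t}\ge0. &&\alpha_u\ge 0,\quad \beta_t\ge0.
\end{aligned}
$$

*Fig. 1. The matching relaxation and its dual.*

Let $P^*(\mathcal G)$ be the offline optimum. An algorithm has competitive ratio $1/\eta$ if $P(\mathcal G)\ge P^*(\mathcal G)/\eta$ for every $\mathcal G$. Yang [2] states this guarantee for DULAM under any machine learning (ML) model and sketches a proof in three steps: dual feasibility, the primal-dual ratio, and nonemptiness of the safe set. The first two steps are standard accounting [1, 3]. For the third, [2] names a point of the set but omits the verification.

**Contribution.** That verification amounts to the exponential-averaging inequality of Feldman et al. [1]. The simplest earlier proof of the inequality that we know is the one written out by Dvořák and Henzinger [4, Lemma 3 and its use in Lemma 4]. It finds the rank of the new weight and splits the average into three parts. It then moves the new weight to the front by a rearrangement inequality, shifts the geometric sum, and cancels the boundary terms. It treats arrivals that are kept, so DULAM, which projects at every offline vertex, needs a further case for arrivals too light to keep.

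We replace this argument with one weighted sum of the prefix inequalities (4) below. There is no insertion rank, rearrangement, shift or case distinction. The argument does not even use that the averaging coefficients are increasing. It therefore applies unchanged to arbitrary averaging coefficients, and gives the exact range of $\eta$ for each choice (Proposition 3.2).

The theorem, the three-step outline and the witness point are from [2], and the inequality is from [1]. Our contribution is its derivation, which has several relatives. Identity (2) is the discrete form of the scalar identity used in analyses that integrate over weight levels [5, 6]. Writing an ordered weighted sum as a combination of top-$k$ sums is a standard device (see, e.g., [7]). The combination that arises here can be viewed as a discrete counterpart of Patton's auxiliary objective for fractional allocation [8]. The proof relies on no result from these papers.

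## 2 ALGORITHM

We first restate DULAM. Fix an offline vertex $u$ and a round $t$. Write $c=c_u$ and $w=w_{u,t}$, and let $\alpha$ be the value of $\alpha_u$ at the start of the round.

Let $a=(a_1\ge\dots\ge a_c)$ list the weights held by $u$, padded with zeros. Let $b=(b_1\ge\dots\ge b_c)$ list the $c$ largest of $a_1,\dots,a_c,w$, and let $l=l_{u,t}=\min\{a_c,w\}$ be the number left over. Assigning $t$ to $u$ would change $a$ to $b$ and raise the reward by $w-l$.

Define
$$
q=1+\frac1c,\qquad \eta_c=\frac{q^c}{q^c-1},\qquad p_j=\frac{q^{j-1}}{c\,(q^c-1)},\qquad E(z)=\sum_{j=1}^c p_jz_j .
$$
For a parameter $\eta$, the safe set is
$$
\mathcal D_{u,t}=\Big\{\Delta\in\mathbb R\ :\ \eta w-c\Delta\ge w-\alpha,\quad \Delta-\frac{\eta l}{c}\ge\max\{E(b)-\alpha,\,0\}\Big\}.\tag{1}
$$
Summing a geometric series gives $\sum_{k=j}^c p_k=(q^c-q^{j-1})/(q^c-1)$. Hence the $p_j$ sum to $1$, so $E$ is the weighted average used in [2], and
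$$
c\,p_j+\sum_{k=j}^c p_k=\eta_c\qquad(1\le j\le c).\tag{2}
$$

> **Algorithm 1** DULAM [2]
>
> Start with the empty matching and all $\alpha_u=\beta_t=0$. In each round $t$:
>
> 1. **Inference.** Receive a real prediction $\tilde\Delta_{u,t}$ for each $u$.
> 2. **Projection.** Let $\Delta_{u,t}$ be the point of $\mathcal D_{u,t}$ nearest to $\tilde\Delta_{u,t}$.
> 3. **Matching.** Put $s_{u,t}=\max\{0,\ \eta w_{u,t}-c_u\Delta_{u,t}\}$. If all scores vanish, end the round. Otherwise give $t$ to any vertex $u_t$ of highest score.
> 4. **Free disposal.** If $u_t$ is over capacity, drop its lightest vertex.
> 5. **Dual update.** Put $\beta_t=s_{u_t,t}$ and add $\Delta_{u_t,t}-\eta l_{u_t,t}/c_{u_t}$ to $\alpha_{u_t}$.

**Two misprints.** This statement corrects two places where the text of [2], read literally, leaves the algorithm undefined.

- The pseudocode of [2] takes $l$ to be the discarded weight, as we do, but its prose calls $l$ the smallest retained weight. With the latter meaning, $c=1$ and a first arrival of weight $1$ would require both $\Delta\le\eta-1$ and $\Delta\ge\eta$.
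- The zero padding in [2] starts at the last retained vertex instead of after it. For $c=1$ this makes $E$ identically zero. Two arrivals of weight $1$, the first with prediction $0$, then give the same contradiction.

## 3 ANALYSIS

**Theorem 3.1** (Yang [2]). *Suppose that $\eta\ge\eta_{c_u}$ for every $u\in\mathcal U$. For every instance of EOBM with free disposal and every sequence of predictions, all projections in Algorithm 1 exist and $P\ge P^*/\eta$.*

The guarantee holds for each run, so the predictions may be random, adaptive or adversarial. The capacities need not be equal or large.

**Proof.** The first two steps apply to any run whose projections exist. The third shows, independently of them, that the projections always exist.

*Dual feasibility.* By the second inequality of (1), no $\alpha_u$ ever decreases. In every round $\beta_t=\max_u s_{u,t}\ge0$, so the first inequality of (1) gives $\beta_t\ge w_{u,t}-\alpha_u$ for all $u$. This stays true as $\alpha_u$ grows. Summing $w_{u,t}\le\alpha_u+\beta_t$ over the edges of an optimal matching gives $P^*\le D$ at the end of the run.

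*Primal-dual ratio.* An unmatched arrival changes neither $P$ nor $D$. A matched arrival raises $P$ by $w-l$ and raises $D$ by
$$
(\eta w-c\Delta)+c\,(\Delta-\eta l/c)=\eta\,(w-l),\tag{3}
$$
where all quantities refer to $u_t$. Thus $\eta P=D\ge P^*$.

*Nonemptiness.* We maintain the invariant $\alpha\ge E(a)$ at every offline vertex. Initially both sides are zero. Assume the invariant at the start of round $t$, fix any $u$, and put $d=b-a$. Inserting a number cannot lower the $j$-th largest entry of a list, so each $d_j\ge0$. Also $\sum_jd_j=w-l$.

For $1\le k\le c$, the $k$ largest of $a_1,\dots,a_c,w$ sum to at least $w+a_1+\dots+a_{k-1}$. Subtracting $a_1+\dots+a_k$ gives
$$
w-a_k\le d_1+\dots+d_k.\tag{4}
$$
Average (4) with the coefficients $p_k$, add $cE(d)$ to both sides, and apply (2):
$$
w-E(a)+cE(d)\ \le\ \sum_{j=1}^c\Big(c\,p_j+\sum_{k=j}^cp_k\Big)d_j\ \le\ \eta\,(w-l).\tag{5}
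$$
By (5) and the invariant, the point $\Delta^\dagger=E(d)+\eta l/c$ satisfies
$$
\eta w-c\Delta^\dagger\ge w-E(a)\ge w-\alpha,\qquad
\Delta^\dagger-\frac{\eta l}{c}=E(d)\ge\max\{E(b)-\alpha,0\}.
$$
So $\mathcal D_{u,t}$ is a nonempty closed interval, and the projection exists. If $u$ receives $t$, the second inequality of (1) makes its new $\alpha_u$ at least $E(b)$. Otherwise its state is unchanged. The invariant is preserved. ∎

The proof used only that $p$ is a probability vector and that the left side of (2) is at most $\eta$. The following statement, which is not needed for Theorem 3.1, shows that this condition is exact.

**Proposition 3.2.** *Fix $\eta>0$, the offline vertices and their capacities. Let each $u$ define $E$ by an arbitrary probability vector $p^u$ of length $c_u$. The projections in Algorithm 1 exist for all arrival sequences and predictions if and only if*
$$
\eta\ \ge\ c_u\,p^u_j+\sum_{k=j}^{c_u}p^u_k\qquad\text{for all }u\in\mathcal U,\ 1\le j\le c_u.\tag{6}
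$$
*When (6) holds, $P\ge P^*/\eta$.*

**Proof.** Under (6), the proof of Theorem 3.1 applies word for word.

Suppose instead that (6) fails at $u$, and let $j$ be the first index at which it fails. Write $c=c_u$, $p=p^u$ and $r_i=\sum_{k=i}^cp_k$. We have $r_j>0$, since $0<\eta<cp_j+r_j\le(c+1)r_j$.

Send $j$ arrivals with weight $1$ at $u$ and weight $0$ elsewhere, and predict $p_i$ for $u$ in round $i$. Every other offline vertex has safe set $\{0\}$ and score $0$. We claim that $u$ starts each round $i\le j$ with $i-1$ unit weights and $\alpha=1-r_i$. This is true for $i=1$. Whenever it is true, $l=0$ and (1) becomes
$$
p_i\le\Delta\le(\eta-r_i)/c .
$$
For $i<j$ the prediction lies in this interval and has score at least $r_i\ge r_j>0$. So $u$ receives the arrival and $\alpha$ grows by $p_i$, which proves the claim for $i+1$. For $i=j$ the interval is empty. ∎

By (2), condition (6) for the exponential coefficients is exactly the hypothesis of Theorem 3.1. The theorem therefore covers every $\eta>0$ for which DULAM is always defined.
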